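# THE SAMPLE SIZE NEEDED TO ESTIMATE INTEGRATED SQUARED DERIVATIVES OF NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

Wu (1995) estimated $\theta_k=\int\{f^{(k)}\}^2$ by truncating the sample characteristic function at a cross-validated frequency. He proved efficiency for fixed $k$ and smooth $f$, and left open how large $n$ must be for this limit to apply. We answer the question for normal mixtures as $k\to\infty$. Over mixtures with component variances at least 1, the minimax risk is found up to absolute constants for all $n$ and $k$. Estimation becomes possible at $\log n=k$, and the information bound becomes the minimax risk at $\log n=2k$, each within a window of order $k^{1/2}$. Wu's estimate needs far more data. For every finite normal mixture we find its two thresholds, with exact constants, among sample sizes exceeding every power of $k$. At the normal density, consistency in ratio begins at $n^{1/k}\approx154\,k(\log k)^2$. For $k=3$ and normal data, its root mean squared error exceeds $\theta_3$ itself whenever $1600\le n\le4.9\times10^8$. Finally, using the cutoff of order zero for every $k$ preserves Wu's theorem and reaches both optimal sample sizes up to a factor $e^{o(k)}$.

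*AMS subject classifications.* Primary 62G05; secondary 62G20, 60F10.

*Key words and phrases.* Density derivative, minimax lower bound, information bound, cross-validation, normal mixture, Erdős–Rényi law.

## 1. Introduction and motivation

Suppose that $X_1,\dots,X_n$, $n\ge2$, are independent with density $f$. Write $\phi_g$ for the Fourier transform of a function or measure $g$, and put $\tilde\phi(\lambda)=n^{-1}\sum_j e^{i\lambda X_j}$. The functionals

$$\theta_k=\theta_k(f)=\int\{f^{(k)}(x)\}^2dx=\pi^{-1}\int_0^\infty\lambda^{2k}|\phi_f(\lambda)|^2d\lambda \tag{1.1}$$

are the unknown quantities in plug-in rules for bandwidth selection. The nonparametric information bound for $\theta_k$ is $v_k(f)/n$, where

$$v_k(f)=4\operatorname{Var}f^{(2k)}(X_1). \tag{1.2}$$

Efficient estimates were constructed by Hall and Marron (1987), Bickel and Ritov (1988), Jones and Sheather (1991) and Laurent (1996). Adaptation to unknown smoothness was studied by Efromovich and Low (1996) and Giné and Nickl (2008), among others. Butucea (2007) considered classes with exponentially decaying characteristic functions. In these works the functional is held fixed as $n\to\infty$.

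Wu (1995) proposed an estimate with no tuning constant. Let

$$\tilde\theta_k(\Lambda)=\pi^{-1}\int_0^\Lambda\lambda^{2k}|\tilde\phi(\lambda)|^2d\lambda,\qquad \operatorname{pen}_k(\Lambda)=\frac{2\Lambda^{2k+1}}{\pi(n+1)(2k+1)}. \tag{1.3}$$

His cross-validation score is $2\pi\{\operatorname{pen}_k(\Lambda)-\tilde\theta_k(\Lambda)\}$. Let $\hat\Lambda_k$ be its smallest global minimizer on $(0,\infty)$, which exists almost surely. The estimate is $\tilde\theta_k(\hat\Lambda_k)$.

Wu's Condition (A) requires that (1.1) hold and that $|\phi_f(\lambda)|=O(|\lambda|^{-p})$. Under it, his Theorem 2.1 gives the error $O_p(n^{-1+(2k+1)/(2p)})$ when $k+\frac12<p<2k+1$, and $O_p(n^{-1/2}\log n)$ when $p=2k+1$. When $p>2k+1$ it gives asymptotic normality with variance $v_k(f)/n$.

The eight densities in Wu's simulations are finite normal mixtures, so they satisfy Condition (A) for every $p$. Nevertheless, for $1\le k\le3$ the estimate was sometimes still highly variable at $n=1600$, and he reported a modified estimate instead. In his Section 3 he left open how large $n$ must be for the limit theory to apply, and suggested that the answer grows substantially with $k$. He mentioned related unpublished work of Aldershof, which we have not seen.

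This paper determines that growth for normal mixtures, and separates the part that no estimate can avoid from the part caused by the choice of cutoff. The following table gives the critical values of $n^{1/k}$ as $k\to\infty$. Numerical constants are rounded, and the precise statements are in Section 2.

| | Consistency | Information bound applies |
|---|---|---|
| Best estimate, worst case over mixtures with component variances $\ge1$ | $e$ | $e^2$ |
| $\tilde\theta_k(\hat\Lambda_k)$, at the normal density | $154\,k(\log k)^2$ | $\{77\,k(\log k)^2\}^2$ |
| $\tilde\theta_k(\hat\Lambda_0)$, in either setting (sufficient) | $e$ | $e^2$ |

The closest earlier results known to us are the following. Marron and Wand (1992) used exact calculations for normal mixtures to examine when the asymptotics of kernel density estimates become accurate. Kim (2014) found the minimax rate for estimating such a mixture in $L^2$, which is attained with a cutoff of order $(\log n)^{1/2}$. Cavalier and Golubev (2006) observed, in a Gaussian sequence model, that unbiased risk estimation becomes unstable when the noise variances grow polynomially, and they proposed a larger penalty. We know of no earlier minimax result for $\theta_k$ that is uniform in $k$, and of no sharp threshold for the cross-validated estimate.

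Section 2 contains an informal explanation, the two main theorems and the modification. Section 3 gives explicit finite-sample bounds. All proofs are in Section 4.

## 2. The setting and the theoretical results

Let $\gamma$ be the standard normal density and set

$$\mathcal N=\{\gamma*G: G\text{ is a probability measure on }\mathbb R\}.$$

This class contains every normal mixture whose components have variance at least 1. The value 1 is only a normalization, because $\theta_k$ and the estimates $\tilde\theta_k(\hat\Lambda_j)$ transform in the same way under a change of scale. The largest values of $\theta_k(f)$ and of $\sup|f^{(2k)}|$ on $\mathcal N$ are, respectively,

$$\bar\theta_k=\theta_k(\gamma)=\frac{\Gamma(k+\frac12)}{2\pi},\qquad a_k=\pi^{-1}\int_0^\infty\lambda^{2k}e^{-\lambda^2/2}d\lambda=2^{k+1/2}\bar\theta_k. \tag{2.1}$$

Put $V_k=\sup_{f\in\mathcal N}v_k(f)$, $\ell_n=(\log n)^{1/2}$ and

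$$R_{n,k}=\inf_T\sup_{f\in\mathcal N}\big[E_f\{T-\theta_k(f)\}^2\big]^{1/2},$$

where $T$ ranges over all estimates. Whenever $k\to\infty$, the sample size is a sequence $n=n_k$.

### 2.1. *An informal explanation*

Nothing in this subsection is used in the proofs.

For $f\in\mathcal N$, the signal $|\phi_f|^2$ lies below the noise level $1/n$ beyond the frequency $\ell_n$. At $f=\gamma$, the integral (1.1) is carried by frequencies near $k^{1/2}$, while the influence function is carried by frequencies near $(2k)^{1/2}$. These become visible at $n=e^k$ and $n=e^{2k}$, respectively.

The cross-validation score introduces a third and much larger frequency. Because of the weight $\lambda^{2k}$, its value at $\Lambda$ depends mainly on a window of length $T=\Lambda/(2k+1)$ just below $\Lambda$. In the noise region $n|\tilde\phi|^2$ has mean close to 1, and the score is negative when its weighted average over the window exceeds 2. This has probability about $e^{-IT}$ for some $I=I(f)>0$.

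An interval $[\Lambda,2\Lambda]$ contains of the order of $k$ nearly independent windows. False minima therefore persist until $IT\approx\log k$, that is, until $\Lambda$ has order $k\log k$. This is the mechanism of the law of Erdős and Rényi (1970).

### 2.2. *The main results*

Define

$$\rho_{n,k}=\pi^{-1}\int_0^\infty\lambda^{2k}\min\{e^{-\lambda^2},\,n^{-1/2}e^{-\lambda^2/2}\}\,d\lambda. \tag{2.2}$$

**THEOREM 2.1.** (i) *For all $n\ge2$, all $k\ge0$ and every estimate $T$,*

$$\sup_{f\in\mathcal N}P_f\big[\,|T-\theta_k(f)|\ge\rho_{n,k}/1500\,\big]\ge1/3 .$$

*Moreover, $\rho_{n,k}/2600\le R_{n,k}\le4\rho_{n,k}$, and $\tilde\theta_k(\ell_n)$ satisfies the upper bound.*

(ii) *As $k\to\infty$, $R_{n,k}/\bar\theta_k\to0$ if and only if $(\log n-k)/k^{1/2}\to\infty$.*

(iii) *As $k\to\infty$, $V_k\sim v_k(\gamma)\sim2^{1/2}a_k^2$, and*

$$nR_{n,k}^2/V_k\to1\iff(\log n-2k)/k^{1/2}\to+\infty,$$

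$$nR_{n,k}^2/V_k\to0\iff(\log n-2k)/k^{1/2}\to-\infty .$$

**REMARK 2.1.** The constant estimate 0 has error at most $\bar\theta_k$, so (ii) identifies when the data become useful. Since $V_k\sim2^{3/2}4^k\bar\theta_k^2$, the information bound would place this point at $n=4^k$. That prediction is too large by an exponential factor. The lower bounds are worst-case statements over $\mathcal N$, and they do not restrict what can be done inside a given parametric family.

We turn to Wu's estimate. For a bounded density $f$, let

$$\kappa(f)=4\pi\Big/\max_{0\le s\le1/\sup f}\Big\{2s-\sum_{r=1}^\infty\frac{s^r}{r^2}\int f^r\Big\},\qquad b_k=e\,\kappa(f)^2\,k(\log k)^2. \tag{2.3}$$

**THEOREM 2.2.** *Let $f$ be a fixed finite normal mixture whose smallest component variance is 1. Let $k\to\infty$ with $\log n/\log k\to\infty$.*

(i) *If $\log n\le k^2$, then $\hat\Lambda_k/(k\log k)\to\kappa(f)$ in probability.*

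(ii) *In probability,*

$$\frac{\tilde\theta_k(\hat\Lambda_k)}{\theta_k}\to\begin{cases}1,&\text{if }\liminf n^{1/k}/b_k>1,\\ \infty,&\text{if }\limsup n^{1/k}/b_k<1.\end{cases}$$

(iii) *The standardized error satisfies*

$$\frac{\tilde\theta_k(\hat\Lambda_k)-\theta_k}{\{v_k(f)/n\}^{1/2}}\to\begin{cases}N(0,1)\text{ in law},&\text{if }\liminf n^{1/k}/(b_k/2)^2>1,\\ +\infty\text{ in probability},&\text{if }\limsup n^{1/k}/(b_k/2)^2<1.\end{cases}$$

**REMARK 2.2.** For $f=\gamma$, the maximum in (2.3) equals $(2\pi)^{1/2}\max_{0\le y\le1}\{2y-\sum_r y^rr^{-5/2}\}$. The last maximum is about 0.667, so $\kappa(\gamma)\approx7.52$ and $b_k\approx154\,k(\log k)^2$. Throughout the range in (i), the selected cutoff does not depend on $n$ to first order. It is determined by the noise alone.

### 2.3. *A modification of the procedure*

The difficulty disappears if the weight $\lambda^{2k}$ is kept in the estimate and dropped from the score. The cutoff $\hat\Lambda_0$ is essentially that of Chiu (1992). The idea that one smoothing can serve a function and all its derivatives also appears in Efromovich (1998). The next theorem supplies the guarantees needed here.

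**THEOREM 2.3.** (i) *Fix $k$ and assume Condition (A) with $p>k+\frac12$. Then*

$$\tilde\theta_k(\hat\Lambda_0)-\tilde\theta_k(\hat\Lambda_k)=O_p(n^{-1+(2k+1)/(2p)}).$$

*Hence every conclusion of Wu's Theorem 2.1 holds for $\tilde\theta_k(\hat\Lambda_0)$.*

(ii) *If $k\to\infty$ and $(\log n-k)/k^{3/4}\to\infty$, then $\tilde\theta_k(\hat\Lambda_0)-\theta_k=o_p(\bar\theta_k)$ uniformly over $\mathcal N$. At every fixed finite normal mixture, $\tilde\theta_k(\hat\Lambda_0)/\theta_k\to1$ in probability.*

(iii) *If $k\to\infty$ and $(\log n-2k)/k^{3/4}\to\infty$, then, uniformly over $\mathcal N$,*

$$\tilde\theta_k(\hat\Lambda_0)-\theta_k=\frac2n\sum_{j=1}^n\{(-1)^kf^{(2k)}(X_j)-\theta_k\}+o_p\{(V_k/n)^{1/2}\}.$$

*At every fixed finite normal mixture, $\{n/v_k(f)\}^{1/2}\{\tilde\theta_k(\hat\Lambda_0)-\theta_k\}\to N(0,1)$ in law.*

Thus one cutoff, chosen without knowledge of $k$ or of the component variances, reaches both thresholds of Theorem 2.1 to first order in $\log n$. The window we obtain for it has order $k^{3/4}$, compared with the optimal $k^{1/2}$.

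## 3. Finite-sample results

The delay is already severe at orders used in practice. The following bounds concern the first density of Wu's study and mean squared error, one of his two criteria. They are proved, not simulated.

**THEOREM 3.1.** *Let $f=\gamma$ and write $\mathrm{RMSE}_k=[E\{\tilde\theta_k(\hat\Lambda_k)-\theta_k\}^2]^{1/2}$. For $1600\le n\le10^{100}$,*

$$\mathrm{RMSE}_2\ge8000/n,\qquad \mathrm{RMSE}_3\ge2.6\times10^8/n.$$

*For all sufficiently large $k$ and $k^2\le n\le e^{k^2}$, we have $\mathrm{RMSE}_k\ge(4k^2)^{2k}/n$.*

Table 1 lists some consequences. It uses $v_k\le4a_k^2$, together with the bound $4\rho_{n,k}\le4a_kn^{-1/2}$ from Theorem 2.1.

**TABLE 1.** *Bounds at the standard normal density*

| | $k=2$ | $k=3$ |
|---|---|---|
| True $\theta_k$ | 0.2116 | 0.5289 |
| RMSE of $\tilde\theta_k(\ell_n)$ at $n=1600$ | $\le0.12$ | $\le0.60$ |
| $\mathrm{RMSE}_k$ at $n=1600$ | $\ge5$ | $\ge1.6\times10^5$ |
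| $\mathrm{RMSE}_k>\theta_k$ from $n=1600$ up to at least | $3.7\times10^4$ | $4.9\times10^8$ |
| $\mathrm{RMSE}_k^2>4v_k/n$ from $n=1600$ up to at least | $2.7\times10^6$ | $10^{14}$ |

The last assertion of the theorem gives $\mathrm{RMSE}_k/\theta_k\to\infty$ for $k^2\le n\le(43k^3)^k$. Consistency in mean square therefore comes even later than the consistency in probability of Theorem 2.2. We do not claim that the bounds of this section are sharp.

Theorems 2.2 and 3.1 concern the estimate about which Wu's question was asked, and not his modified estimate. The two numerical bounds remain valid if the score is minimized over a restricted set, provided that the set contains 50 when $k=2$ and 105 when $k=3$.

## 4. Proofs

Except in Theorem 2.3(i), we have $f=\gamma*G\in\mathcal N$ and $\phi=\phi_f=e^{-\lambda^2/2}\phi_G$. We write $\rho=\rho_{n,k}$, and $\|\cdot\|$ denotes the $L^2(P)$ norm.

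Let $\xi,\xi'$ be independent with density $\lambda^{2k}e^{-\lambda^2/2}/(\pi a_k)$ on $(0,\infty)$, so that $\xi^2$ is $\chi^2_{2k+1}$. Put $\omega=(2k)^{1/2}$. As $k\to\infty$, $\xi-\omega$ converges in law to $\zeta\sim N(0,\frac12)$, and the density of $\xi^2$ is uniformly $O(k^{-1/2})$. Stirling's formula gives $\bar\theta_k\asymp(k/e)^k$ and $a_k\asymp(2k/e)^k$. From (2.2),

$$\rho/\bar\theta_k=E\min\{1,n^{-1/2}e^{\xi^2/4}\},\qquad n^{1/2}\rho/a_k=E\min\{1,n^{1/2}e^{-\xi^2/2}\}. \tag{4.1}$$

Set $\rho^*=\pi^{-1}\int_0^\infty\lambda^{2k}\min\{n^{-1},e^{-\lambda^2}\}d\lambda$. Then $\rho^*\le\rho$ and, uniformly in $n$,

$$n^{1/2}\rho^*/a_k=E\exp\{-|\xi^2-\log n|/2\}=O(k^{-1/2}). \tag{4.2}$$

For $0<U\le\infty$, define

$$g_U(x)=\frac1{2\pi}\int_{-U}^U\lambda^{2k}\phi(\lambda)e^{-i\lambda x}d\lambda,\qquad L_U=\frac2n\sum_{j=1}^n\{g_U(X_j)-Eg_U(X_1)\}.$$

Thus $g_\infty=(-1)^kf^{(2k)}$ and $Eg_\infty(X_1)=\theta_k$.

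**LEMMA 4.1.** *For $\ell_n\le U<\infty$, let $\Delta(U)=(\pi n)^{-1}\int_{\ell_n}^U\lambda^{2k}d\lambda$. Then*

$$\|\tilde\theta_k(U)-\theta_k-L_U\|\le2\rho^*+2\Delta(U),\qquad \|L_U\|\le2\rho+2\Delta(U), \tag{4.3}$$

$$\|L_\infty-L_U\|\le2a_kn^{-1/2}P[\xi>U]. \tag{4.4}$$

*For $0<U\le\infty$, with equality when $f=\gamma$,*

$$4Eg_U^2(X_1)\le2a_k^2\,E\big[\mathbf 1\{\xi,\xi'\le U\}\{e^{-(\xi-\xi')^2/2}+e^{-(\xi+\xi')^2/2}\}\big]. \tag{4.5}$$

**PROOF.** Let $Z_n=n^{1/2}(\tilde\phi-\phi)$. Direct expansion gives $E|Z_n|^2\le1$ and $E|Z_n|^4\le4$. We have $L_U=2\pi^{-1}n^{-1/2}\operatorname{Re}\int_0^U\lambda^{2k}\bar\phi Z_n\,d\lambda$ and

$$\tilde\theta_k(U)-\theta_k-L_U=(\pi n)^{-1}\int_0^U\lambda^{2k}|Z_n|^2d\lambda-\pi^{-1}\int_U^\infty\lambda^{2k}|\phi|^2d\lambda .$$

Minkowski's inequality and $|\phi|\le e^{-\lambda^2/2}$ yield (4.3) and (4.4). For (4.5), apply the same bound to each factor $\phi$ in

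$$Eg_U^2(X_1)=(2\pi)^{-2}\int_{-U}^U\int_{-U}^U(\lambda\mu)^{2k}\phi(\lambda)\phi(-\mu)\phi(\mu-\lambda)\,d\lambda\,d\mu.\qquad\square$$

**PROOF OF THEOREM 2.1.** The upper bound in (i) is (4.3) with $U=\ell_n$.

For the lower bounds we use the Cauchy densities $c_s(x)=s/\{\pi(1+s^2x^2)\}$. If $h$ is real and $\phi_h$ is Lipschitz with compact support, the Cauchy–Schwarz inequality and Parseval's formula give

$$\|h\|_1^2\le\int\frac{h^2}{c_s}=\frac1{2s}\int\{|\phi_h|^2+s^2|\phi_h'|^2\}. \tag{4.6}$$

By Jensen's inequality, $\gamma*c_s\ge c_s/3$ whenever $s^2\le2$.

*Lower bound in* (i). Let $w$ be the integrand in (2.2), including the factor $\pi^{-1}$. The function $\log w(\lambda)+\lambda^2/2$ is concave. Let $S$ be one of the intervals $(0,\ell_n)$ and $(\ell_n,\infty)$ for which $\int_Sw\ge\rho/2$, and put $w^*=\sup_Sw$.

The set $J=\{\lambda\in S:w\ge w^*/e\}$ is an interval, of length $2s$ say. Strong concavity of $\log w$ gives $s^2\le2$. For $y\ge1$, concavity shows that $\{\lambda\in S:w\ge w^*e^{-y}\}$ has length at most $2sy$. Hence

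$$\int_Sw\le2sw^*\int_0^\infty e^{-y}\max(1,y)\,dy\le3sw^* .$$

Let $\psi$ be the symmetric tent of height 1 on $J$, extended to $\mathbb R$ as an even function. Then

$$\int_0^\infty\psi w\ge sw^*/e\ge\rho/(6e). \tag{4.7}$$

Define real even functions $\nu$ and $u=\gamma*\nu$ by

$$\phi_\nu=\psi\min\{1,e^{(\lambda^2-\ell_n^2)/2}\},\qquad n^{1/2}\phi_u=\psi\min\{1,e^{(\ell_n^2-\lambda^2)/2}\}.$$

Since $\psi(\ell_n)=0$, we have $\psi(\lambda)\le|\lambda-\ell_n|/s$ for $\lambda>0$. Consequently $\psi(\lambda)\lambda e^{-|\lambda^2-\ell_n^2|/2}\le1/s$. Both displayed functions are therefore bounded by 1, have Lipschitz constant at most $2/s$, and vanish off a set of measure $4s$. By (4.6),

$$\|\nu\|_1^2\le10,\qquad\int u^2/c_s\le10/n .$$

Also $\int\nu=\psi(0)=0$. With $\delta_0$ the unit mass at 0, it follows that

$$G_t=\tfrac23\delta_0+\tfrac16c_s+\tfrac16|\nu|/\|\nu\|_1+t\nu$$

is a probability measure for $|t|\le1/60$. The density $f_t=\gamma*G_t$ is at least $c_s/18$.

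Take $t=1/60$. The chi-squared divergence between $f_t$ and $f_{-t}$ is at most $720t^2/n=0.2/n$. By Pinsker's inequality, the two laws of the sample are within $1/3$ in total variation. On the other hand, $\phi_{G_0}\ge1/3$, so (4.7) gives

$$\theta_k(f_t)-\theta_k(f_{-t})=4t\int_0^\infty w\psi\,\phi_{G_0}\ge\frac{\rho}{270e}>\frac{2\rho}{1500}.$$

Any estimate thus errs by at least $\rho/1500$ with probability at least $1/3$ under one of the two densities. This proves (i).

*Proof of* (ii). Combine (i), the first identity in (4.1) and the central limit theorem for $\xi^2$.

*Proof of* (iii), *except the sharp lower bound.* With $U=\infty$, the expectation on the right of (4.5) tends to $Ee^{-(\zeta-\zeta')^2/2}=2^{-1/2}$, where $\zeta'$ is an independent copy of $\zeta$. Since $\theta_k\le\bar\theta_k=o(a_k)$, we obtain $V_k\sim v_k(\gamma)\sim2^{1/2}a_k^2$. The second equivalence now follows from (i) and the second identity in (4.1).

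The condition $(\log n-2k)/k^{1/2}\to\infty$ is equivalent to $\ell_n-\omega\to\infty$. Consider a subsequence along which $\ell_n-\omega\to c\in[-\infty,\infty]$. Applying (4.2), (4.3) and (4.5) to $\tilde\theta_k(\ell_n)$ gives

$$\limsup nR_{n,k}^2/V_k\le2^{1/2}E\big[\mathbf 1\{\zeta,\zeta'\le c\}e^{-(\zeta-\zeta')^2/2}\big].$$

The right side equals 1 if $c=\infty$, and is less than 1 otherwise.

*The sharp lower bound.* Assume that $\ell_n-\omega\to\infty$. Fix a small $\varepsilon>0$ and put $m_\varepsilon=(1-2\varepsilon)\gamma+\varepsilon\gamma*c_1$. Fix also a real even $h\ne0$ such that $\phi_h$ is smooth and supported in some interval $[-B,B]$.

Now set $u(x)=2\cos(\omega x)h(x)$ and define $\nu$ by $\phi_\nu=e^{\lambda^2/2}\phi_u$. For $\omega>B$ we have $\int\nu=0$, and (4.6) gives $\|\nu\|_1^2=O(ke^{(\omega+B)^2})=o(n)$. For fixed $A>0$ and large $k$, therefore,

$$G_t=(1-2\varepsilon)\delta_0+\varepsilon c_1+\varepsilon|\nu|/\|\nu\|_1+t\nu,\qquad|t|\le An^{-1/2},$$

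are probability measures, and $f_t=\gamma*G_t=f_0+tu\ge m_\varepsilon$.

The Fisher information for $t$ is at most $\int u^2/m_\varepsilon$. By the Riemann–Lebesgue lemma, this tends to $2\int h^2/m_\varepsilon$. Since $|\phi_{G_t}-1|\le4\varepsilon$, we have, uniformly in $t$,

$$\frac{d}{dt}\theta_k(f_t)=2a_kE\{\phi_{G_t}(\xi)\phi_h(\xi-\omega)\}\ge2a_k\Big\{\int he^{-x^2/4}dx-4\varepsilon\|h\|_1-o(1)\Big\}.$$

The van Trees inequality [Gill and Levit (1995)] bounds the Bayes risk below by the squared prior mean of this derivative, divided by the sum of the mean information in the sample and the information of the prior. The cosine-squared prior on $|t|\le An^{-1/2}$ has information $\pi^2n/A^2$. Let $k\to\infty$ and then $A\to\infty$, and use $\|h\|_1^2\le\int h^2/m_\varepsilon$. This gives

$$\liminf\frac{nR_{n,k}^2}{a_k^2}\ge2\left\{\frac{\int he^{-x^2/4}dx}{(\int h^2/m_\varepsilon)^{1/2}}-4\varepsilon\right\}_+^2 .$$

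Smooth truncations of the Fourier transform of $m_\varepsilon e^{-x^2/4}$ give admissible functions $h$ that converge to it in $L^2((1+x^2)dx)$. Because $m_\varepsilon\ge\varepsilon c_1/3$, the ratio in braces then tends to $(\int m_\varepsilon e^{-x^2/2}dx)^{1/2}$. As $\varepsilon\to0$, this tends to $2^{-1/4}$. The lower limit is thus at least $2^{1/2}$, as required. $\square$

The next five lemmas prepare for Theorems 2.2 and 2.3.

**LEMMA 4.2.** *For any sample, if $j\le k$ and $\hat\Lambda_j\le U$, then*

$$0\le\tilde\theta_k(U)-\tilde\theta_k(\hat\Lambda_j)\le U^{2k+1}/n.$$

**PROOF.** The difference is nonnegative and at most $U^{2k-2j}\{\tilde\theta_j(U)-\tilde\theta_j(\hat\Lambda_j)\}$. By the definition of $\hat\Lambda_j$, the term in braces is at most $\operatorname{pen}_j(U)$. $\square$

**LEMMA 4.3.** *Let $f$ be as in Theorem 2.2. As $k\to\infty$, $\theta_k(f)\asymp\bar\theta_k$ and $v_k(f)\asymp a_k^2$. If also $n\to\infty$, then $\{n/v_k(f)\}^{1/2}L_\infty\to N(0,1)$ in law.*

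**PROOF.** The upper bounds follow from (2.1). As $\lambda\to\infty$, we have $\phi_G(\lambda)=\sum_j\alpha_je^{i\lambda y_j}+o(1)$, where the sum is finite and nonempty, $\alpha_j>0$, and the $y_j$ are distinct. Any subsequence has a further subsequence along which $e^{ik^{1/2}y_j}\to z_j$ and $e^{i\omega y_j}\to z_j'$ for all $j$. Along it,

$$\theta_k/\bar\theta_k=E|\phi_G(2^{-1/2}\xi)|^2\to E\Big|\sum_j\alpha_jz_je^{iy_j\zeta/\sqrt2}\Big|^2>0 .$$

Likewise, boundedly and for each $x$,

$$g_\infty(x)/a_k=\operatorname{Re}E\{\phi_G(\xi)e^{-i\xi x}\}=\operatorname{Re}\{e^{-i\omega x}H(x)\}+o(1),$$

where $H(x)=\sum_j\alpha_jz_j'e^{-(x-y_j)^2/4}$ is not identically zero. The Riemann–Lebesgue lemma gives $Eg_\infty^2(X_1)/a_k^2\to\frac12\int|H|^2f>0$, while $Eg_\infty(X_1)=o(a_k)$. This proves the lower bounds.

The standardized summands of $L_\infty$ are now uniformly bounded, so Lindeberg's theorem applies. $\square$

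From here on, a *weight* is a function $w:(0,\infty)\to[0,1]$ with bounded support. Put

$$u_n=\ell_n+2,\qquad Y_w=\int w(\lambda)\,n|\tilde\phi(\lambda)|^2d\lambda .$$

**LEMMA 4.4.** *If $f\in\mathcal N$ and the weight $w$ vanishes below $u_n$, then*

$$E\Big(Y_w-\int w\Big)^2\le1+3\int w.$$

**PROOF.** We have $Y_w-\int w=n^{-1}\sum_{i\ne j}h(X_i-X_j)$, where $h(x)=\int w(\lambda)\cos\lambda x\,d\lambda$. The mean lies between 0 and $n\int_{u_n}^\infty e^{-\lambda^2}d\lambda\le e^{-4}$.

By Hoeffding's formula, the variance is at most $4n\sup_x\{Eh(x-X_1)\}^2+2Eh^2(X_1-X_2)$. Here

$$|Eh(x-X_1)|\le\int_{u_n}^\infty e^{-\lambda^2/2}d\lambda\le\tfrac12e^{-2}n^{-1/2},\qquad Eh^2(X_1-X_2)\le\pi\sup f\int w^2\le(\pi/2)^{1/2}\int w .\qquad\square$$

Let $f$ be as in Theorem 2.2, and let $\beta$ be real Gaussian white noise. Define

$$W(\lambda)=\int e^{i\lambda x}f^{1/2}(x)\,\beta(dx),\qquad Q_w=\int w(\lambda)|W(\lambda)|^2d\lambda .$$

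With $t_0=1/(2\pi\sup f)$, set

$$\Psi(t)=\sum_{r=1}^\infty\frac{t^r(2\pi)^{r-1}}{r^2}\int f^r,\qquad I(x)=\max_{0\le t\le t_0}\{tx-\Psi(t)\}.$$

The function $\Psi$ is continuous on $[0,t_0]$ and $\Psi'(0)=1$. Hence $I$ is continuous, and $I(x)>0$ for $x>1$. Note that $\kappa(f)=2/I(2)$.

The next proof combines a trace calculation in the manner of Kac, Murdock and Szegő (1953) with a separate treatment of the largest eigenvalue, which is needed when $\Psi$ is not steep. For unweighted forms, this lack of steepness was treated by Bryc and Dembo (1997) and Bercu, Gamboa and Rouault (1997).

**LEMMA 4.5.** *Consider a sequence of weights $w$, of total variation at most 2, and of numbers $T\to\infty$. Suppose that $T^{-1}\int w^r\to1/r$ for each integer $r\ge1$. Then, for every $x>1$,*

$$T^{-1}\log P[Q_w\ge xT]\to-I(x).$$

**PROOF.** Extend $w$ evenly, and let $K$ map $h\in L^2(\mathbb R)$ to $w^{1/2}\phi_{f^{1/2}h}$. The operator $K^*K$ has a real kernel. Hence $Q_w=\frac12\sum_j\mu_jN_j^2$, where the $N_j$ are independent standard normal variables and $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $K^*K$. Parseval's formula gives $\mu_1\le1/t_0$.

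The operator $KK^*$ has kernel $w^{1/2}(\lambda)\phi(\lambda-\mu)w^{1/2}(\mu)$. With $s_j=y_1+\dots+y_j$ and $s_0=0$, it follows that

$$\sum_j\mu_j^r=\int_{\mathbb R^{r-1}}\phi(y_1)\cdots\phi(y_{r-1})\phi(-s_{r-1})\Big\{\int_{\mathbb R}\prod_{j=0}^{r-1}w(\lambda-s_j)\,d\lambda\Big\}dy .$$

The inner integral differs from $\int_{\mathbb R}w^r$ by at most $4\sum_j|s_j|$, and $\int(1+|y|)|\phi(y)|dy<\infty$. Therefore

$$T^{-1}\sum_j\mu_j^r\to2r^{-1}(2\pi)^{r-1}\int f^r. \tag{4.8}$$

Since $\mu_1\ge\sum\mu_j^{r+1}/\sum\mu_j^r$ for every $r$, (4.8) implies that $\mu_1\to1/t_0$. Since $\sum\mu_j^r\le t_0^{1-r}\sum\mu_j$, it also implies that, for $|t|<t_0$,

$$T^{-1}\log Ee^{tQ_w}=\frac1{2T}\sum_{r\ge1}\frac{t^r}{r}\sum_j\mu_j^r\to\Psi(t),$$

together with convergence of the derivatives. Chernoff's inequality gives the upper bound.

For the lower bound, let $Q^-=Q_w-\frac12\mu_1N_1^2$, which has the same limiting function $\Psi$. Take $t\in(0,t_0)$ with $y=\Psi'(t)\le x$. Under the law tilted by $e^{tQ^-}$, the variable $Q^-/T$ has mean tending to $y$ and variance $O(1/T)$. Thus, for $\eta>0$,

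$$P[Q^-\ge(y-\eta)T]\ge\exp[-T\{t(y+\eta)-\Psi(t)+o(1)\}].$$

Independently of $Q^-$, the event $\frac12\mu_1N_1^2\ge(x-y+\eta)T$ has probability $\exp[-T\{t_0(x-y+\eta)+o(1)\}]$. Multiplying the two probabilities and letting $\eta\to0$, we obtain

$$\liminf T^{-1}\log P[Q_w\ge xT]\ge-I(x)-(t_0-t)(x-y).$$

Choose $t$ with $\Psi'(t)=x$ if there is one. Otherwise, let $t\uparrow t_0$. $\square$

**LEMMA 4.6.** *Under the assumptions of Theorem 2.2, the sample and $W$ can be constructed on one probability space so that*

$$\sup_{u_n\le\lambda\le k^3}|n^{1/2}\tilde\phi(\lambda)-W(\lambda)|=o_p(1).$$

*Consequently $|Y_w^{1/2}-Q_w^{1/2}|\le o_p(1)(\int w)^{1/2}$, simultaneously for all weights supported in $[u_n,k^3]$.*

**PROOF.** Let $F$ and $F_n$ be the true and empirical distribution functions. Komlós, Major and Tusnády (1975) provide Brownian bridges $B_n$ for which $D_n=n^{1/2}(F_n-F)-B_n\circ F$ satisfies $\sup|D_n|=O_p(n^{-1/2}\log n)$.

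Also $E|D_n|\le2\{F(1-F)\}^{1/2}$, and $F$ has Gaussian tails. Splitting the line at $|x|=\log n$ gives $\int|D_n|=O_p\{n^{-1/2}(\log n)^2\}$.

Write $B_n$ as a tied-down Wiener process, so that $\int e^{i\lambda x}dB_n(F(x))=W(\lambda)-\phi(\lambda)W(0)$. Integration by parts gives

$$|n^{1/2}\tilde\phi(\lambda)-W(\lambda)|\le\lambda\int|D_n|+\{n^{1/2}+|W(0)|\}e^{-\lambda^2/2}.$$

Both terms are $o_p(1)$ uniformly on the stated range. The last assertion is the triangle inequality in $L^2(w\,d\lambda)$. $\square$

**PROOF OF THEOREM 2.2.** Write $\kappa=\kappa(f)$ and fix $\varepsilon\in(0,1)$. Below, $\eta\in(0,1/10)$ is a constant, chosen small in terms of $\varepsilon$ and $f$. Since Lemma 4.5 holds along every sequence, it holds uniformly over the families of weights to which we apply it.

*Step 1: an upper bound for the cutoff.* Let $U=\max\{2u_n,(1+\varepsilon)\kappa k\log k\}$. We show, with no upper restriction on $n$, that

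$$P[\hat\Lambda_k>U]\to0. \tag{4.9}$$

Put

$$U_m=U(1+\eta/k)^m,\qquad T_m=U_m/(2k+1),\qquad w_m(\lambda)=(\lambda/U_m)^{2k}\mathbf 1\{u_n\le\lambda\le U_m\}.$$

Suppose that $U_{m-1}<\hat\Lambda_k\le U_m$ for some $m\ge1$. The score at $\hat\Lambda_k$ is no larger than the score at $u_n$. Hence, for large $k$,

$$Y_{w_m}\ge\frac{2n}{n+1}T_m\{(1+\eta/k)^{-2k-1}-2^{-2k-1}\}\ge(2-5\eta)T_m. \tag{4.10}$$

Since $\int w_m\le T_m$, Lemma 4.4 bounds the probability of (4.10) by $16/T_m$. The sum of these bounds over all $m$ with $U_m>k^3$ is $O(1/k)$.

There are $O(k\log k)$ remaining indices. By Lemma 4.6, outside a single event of vanishing probability, (4.10) for such an index implies that $Q_{w_m}\ge(2-6\eta)T_m$. The weights $w_m$ satisfy the conditions of Lemma 4.5, and $T_m\ge\{1+\varepsilon+o(1)\}(\log k)/I(2)$. For small $\eta$ and large $k$, each of these events therefore has probability at most $k^{-1-\varepsilon/2}$. This proves (4.9).

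*Step 2: a lower bound for the cutoff.* Assume that $\log n\le k^2$. Now put $U_0=(1-\varepsilon)\kappa k\log k$ and $D=k^\eta$. For $1\le m\le k^{1-\eta}$, set

$$U_m=U_0+3mD,\qquad T_m=U_m/(2k+1),\qquad w_m(\lambda)=(\lambda/U_m)^{2k}\mathbf 1\{U_m-D\le\lambda\le U_m\}.$$

For large $k$ these weights are supported in $[u_n,k^3]$. They satisfy the conditions of Lemma 4.5 because $(1-D/U_m)^{2k}\to0$. Moreover, $T_m\sim(1-\varepsilon)(\log k)/I(2)$ uniformly in $m$. For small $\eta$ and large $k$, it follows that

$$P[Q_{w_m}\ge(2+4\eta)T_m]\ge2k^{-1+\varepsilon/2}. \tag{4.11}$$

To obtain independence, let $q$ be the $L^2$ projection of $f^{1/2}$ onto the functions with spectrum in $[-D,D]$. A density in $\mathcal N$ has Fisher information at most 1, so $\|f^{1/2}-q\|_2^2\le1/(4D^2)$. Define $W'$ like $W$, with $q$ in place of $f^{1/2}$, and set

$$Q_m'=\int w_m|W'|^2,\qquad Q_m''=\int w_m|W-W'|^2 .$$

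The variable $Q_m'$ depends only on Wiener integrals of functions with spectrum in $\pm[U_m-2D,U_m+D]$. These sets overlap only at endpoints, so the $Q_m'$ are independent.

Each $Q_m''$ is a nonnegative combination of $\chi_1^2$ variables, with mean at most $T_m/(4D^2)$. By convexity, $E\exp(D^2Q_m''/T_m)\le Ee^{\chi_1^2/4}=2^{1/2}$. Thus $P[Q_m''>1]$ is smaller than every power of $1/k$. When $Q_m''\le1$, the square roots of $Q_{w_m}$ and $Q_m'$ differ by at most 1.

It follows from (4.11) that $P[Q_m'\ge(2+3\eta)T_m]\ge k^{-1+\varepsilon/2}$. If $\eta<\varepsilon/2$, then with probability tending to 1 at least one of these $\lfloor k^{1-\eta}\rfloor$ independent events occurs. Outside an event of vanishing probability, the corresponding index also satisfies $Q_{w_m}\ge(2+2\eta)T_m$ and, by Lemma 4.6, $Y_{w_m}\ge(2+\eta)T_m$. For every $\Lambda\le U_0$ we then have

$$\{\tilde\theta_k(U_m)-\operatorname{pen}_k(U_m)\}-\{\tilde\theta_k(\Lambda)-\operatorname{pen}_k(\Lambda)\}\ge\frac{U_m^{2k}}{\pi n}(Y_{w_m}-2T_m)>0 .$$

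Hence $P[\hat\Lambda_k>U_0]\to1$. Together with (4.9), this proves (i).

*Step 3: above the thresholds.* For every constant $c>0$, Stirling's formula gives

$$\Big\{\frac{(c\kappa k\log k)^{2k+1}}{\bar\theta_k}\Big\}^{1/k}\sim c^2b_k,\qquad\Big\{\frac{(c\kappa k\log k)^{2k+1}}{a_k}\Big\}^{1/k}\sim\frac{c^2b_k}2. \tag{4.12}$$

In the first case of either (ii) or (iii), $\tau=k^{-1}\log n\to\infty$. Therefore

$$(2u_n)^{2k+1}n^{-1/2}\le(9\tau k)^{k+1/2}e^{-\tau k/2}=o(a_k),$$

and also $a_kn^{-1/2}=o(\bar\theta_k)$. Take $U$ as in Step 1. By (4.2)–(4.4), (4.9) and Lemma 4.2,

$$\tilde\theta_k(\hat\Lambda_k)-\theta_k=L_\infty+o_p(a_kn^{-1/2})+O_p\big[n^{-1}\{(1+\varepsilon)\kappa k\log k\}^{2k+1}\big].$$

For small $\varepsilon$, (4.12) shows that the last term is $o_p(\bar\theta_k)$ in (ii) and $o_p(a_kn^{-1/2})$ in (iii). Lemma 4.3 gives both conclusions.

*Step 4: below the thresholds.* Here $\log n=O(k\log k)$, so Step 2 applies, and $U_0\ge2\ell_n$ for large $k$. Compare the scores at $\hat\Lambda_k$ and $\ell_n$. With probability tending to 1,

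$$\tilde\theta_k(\hat\Lambda_k)\ge\tilde\theta_k(\ell_n)+\operatorname{pen}_k(\hat\Lambda_k)-\operatorname{pen}_k(\ell_n)\ge\tilde\theta_k(\ell_n)+\tfrac12\operatorname{pen}_k(U_0).$$

The term $\tilde\theta_k(\ell_n)$ is nonnegative, and by (4.1) and (4.3) it equals $\theta_k+O_p(a_kn^{-1/2})$. For small $\varepsilon$, (4.12) shows that $\operatorname{pen}_k(U_0)/\bar\theta_k\to\infty$ in (ii), and that $n^{1/2}\operatorname{pen}_k(U_0)/a_k\to\infty$ in (iii). Since $\theta_k\le\bar\theta_k$ and $v_k(f)\le4a_k^2$, the proof is complete. $\square$

**PROOF OF THEOREM 2.3.** Lemma 2.2 of Wu (1995) states that $\hat\Lambda_j=O_p(n^{1/(2p)})$ under Condition (A) with $p>j+\frac12$. Apply our Lemma 4.2 for $j=0$ and $j=k$, with $U=\max(\hat\Lambda_0,\hat\Lambda_k)$. This proves (i).

Next let $f\in\mathcal N$, $K\ge1$ and $x_m=K(7/6)^m$. Suppose that $u_n+x_{m-1}<\hat\Lambda_0\le u_n+x_m$ for some $m\ge1$. Comparing the scores at $\hat\Lambda_0$ and $u_n$ gives

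$$\int_{u_n}^{u_n+x_m}n|\tilde\phi|^2d\lambda\ge\tfrac43x_{m-1}=\tfrac87x_m .$$

By Lemma 4.4, this has probability at most $196/x_m$. Summing over $m$, we obtain an absolute constant $C$ such that

$$\sup_{f\in\mathcal N}P_f[\hat\Lambda_0>u_n+K]\le C/K. \tag{4.13}$$

For (ii), write $\ell_n=k^{1/2}+d$. The hypothesis says that $K=d/k^{1/4}\to\infty$. Put $U=\ell_n+K$. By (4.13), $P[\hat\Lambda_0\le U]\to1$ uniformly over $\mathcal N$. The inequality $\log(1+x)\le x$ gives

$$U^{2k+1}/n\le U(k/e)^k\exp(2Kk^{1/2}-d^2)=o(\bar\theta_k).$$

Also $\rho=o(\bar\theta_k)$ by (4.1). The uniform assertion now follows from (4.3) and Lemma 4.2.

For (iii), write $\ell_n=\omega+d$, and define $K$ and $U$ in the same way. Now

$$U^{2k+1}n^{-1/2}\le U(2k/e)^k\exp(K\omega-d^2/2)=o(a_k),$$

and $P[\xi>U]\to0$. The expansion follows from (4.2)–(4.4), (4.13) and Lemma 4.2.

For a fixed finite mixture, rescale so that the smallest component variance is 1. The remaining assertions of (ii) and (iii) then follow from Lemma 4.3. $\square$

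**PROOF OF THEOREM 3.1.** Fix $\Lambda\ge5$ and put $\mu=\Lambda-1.5$. By the definition of $\hat\Lambda_k$,

$$\tilde\theta_k(\hat\Lambda_k)-\theta_k\ge H:=\tilde\theta_k(\Lambda)-\operatorname{pen}_k(\Lambda)-\theta_k .$$

We condition on the signs $\epsilon_j=\operatorname{sgn}\sin(\mu X_j)$, which are independent and symmetric. Given these signs, the $X_j$ are independent and $E(e^{i\lambda X_j}\mid\epsilon_j)=e^{-\lambda^2/2}+i\epsilon_jB(\lambda)$, where $B(\lambda)=E\{\epsilon_1\sin\lambda X_1\}$. With $S=n^{-1/2}\sum_j\epsilon_j$, it follows that

$$E\{n|\tilde\phi(\lambda)|^2\mid\epsilon_1,\dots,\epsilon_n\}=1+(n-1)e^{-\lambda^2}+(S^2-1)B^2(\lambda). \tag{4.14}$$

The Fourier series of the square wave gives

$$B(\lambda)=\frac2\pi\sum_{r=1,3,5,\dots}r^{-1}\{e^{-(\lambda-r\mu)^2/2}-e^{-(\lambda+r\mu)^2/2}\}.$$

For $\lambda>0$ every term is nonnegative. Keep only the first term, restrict to $|\lambda-\mu|\le1.5$, and apply Jensen's inequality to $\lambda^{2k}$. This yields

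$$\int_0^\Lambda\lambda^{2k}B^2\,d\lambda\ge\frac4{\pi^2}(1-e^{-14})^2\mu^{2k}\int_{-1.5}^{1.5}e^{-y^2}dy\ge0.69\,\mu^{2k}.$$

Let $z\ge1$. By (4.14), on the event $|S|\ge z$ the conditional mean of $nH$ is at least

$$M=\frac{\Lambda^{2k}}\pi\Big\{0.69\Big(1-\frac{1.5}\Lambda\Big)^{2k}(z^2-1)-\frac\Lambda{2k+1}\Big\}-\bar\theta_k-\frac n\pi\int_\Lambda^\infty\lambda^{2k}e^{-\lambda^2}d\lambda .$$

The conditional form of Jensen's inequality, applied to $(H_+)^2$, gives

$$\mathrm{RMSE}_k\ge n^{-1}M_+\,P[|S|\ge z]^{1/2}. \tag{4.15}$$

For the binomial tail we use the inequality of Zubkov and Serov (2013). If $n/2<j<n$ and $x=2j/n-1$, it states that

$$P[\mathrm{Bin}(n,\tfrac12)\ge j]\ge1-\Phi\big([n\{(1+x)\log(1+x)+(1-x)\log(1-x)\}]^{1/2}\big). \tag{4.16}$$

The expression in braces is at most $x^2[1+x^2/\{6(1-x^2)\}]$. Take the least $j$ with $n^{1/2}x\ge z$, so that $n^{1/2}x\le z+2n^{-1/2}$. For $n\ge1600$ and $z\le5.34$, we obtain $P[|S|\ge z]\ge2\{1-\Phi(z+0.06)\}$.

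We make the following choices. In both rows, the last term of $M$ is less than 1 when $n\le10^{100}$.

| $k$ | $\Lambda$ | $z$ | Lower bound for $M$ | Lower bound for $P[\lvert S\rvert\ge z]$ |
|---|---|---|---|---|
| 2 | 50 | 4.54 | $3.93\times10^6$ | $4.2\times10^{-6}$ |
| 3 | 105 | 5.34 | $1.03\times10^{12}$ | $6.6\times10^{-8}$ |

Substitution in (4.15) proves the two numerical bounds.

Finally, take $\Lambda=11k^2$ and $z^2=8k$, with $k^2\le n\le e^{k^2}$. The expression in braces in $M$ equals $0.02k+O(1)$, so $M\ge\Lambda^{2k}$ for large $k$. By (4.16), $P[|S|\ge z]\ge e^{-4k+o(k)}$ uniformly in $n$. Since $11/e>4$, (4.15) gives the last assertion. $\square$

## REFERENCES

BERCU, B., GAMBOA, F. and ROUAULT, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Process. Appl.* **71** 75–90.

BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

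BRYC, W. and DEMBO, A. (1997). Large deviations for quadratic functionals of Gaussian processes. *J. Theoret. Probab.* **10** 307–332.

BUTUCEA, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* **35** 1907–1930.

CAVALIER, L. and GOLUBEV, YU. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. *Ann. Statist.* **34** 1653–1677.

CHIU, S. T. (1992). An automatic bandwidth selector for kernel density estimation. *Biometrika* **79** 771–782.

EFROMOVICH, S. (1998). Simultaneous sharp estimation of functions and their derivatives. *Ann. Statist.* **26** 273–278.

EFROMOVICH, S. and LOW, M. (1996). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **24** 1106–1125.

ERDŐS, P. and RÉNYI, A. (1970). On a new law of large numbers. *J. Analyse Math.* **23** 103–111.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

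GINÉ, E. and NICKL, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14** 47–61.

HALL, P. and MARRON, J. S. (1987). Estimation of integrated squared density derivatives. *Statist. Probab. Lett.* **6** 109–115.

JONES, M. C. and SHEATHER, S. J. (1991). Using non-stochastic terms to advantage in kernel-based estimation of integrated squared density derivatives. *Statist. Probab. Lett.* **11** 511–514.

KAC, M., MURDOCK, W. L. and SZEGŐ, G. (1953). On the eigenvalues of certain Hermitian forms. *J. Rational Mech. Anal.* **2** 767–800.

KIM, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20** 1802–1818.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

LAURENT, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* **24** 659–681.

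MARRON, J. S. and WAND, M. P. (1992). Exact mean integrated squared error. *Ann. Statist.* **20** 712–736.

WU, T.-J. (1995). Adaptive root $n$ estimates of integrated squared density derivatives. *Ann. Statist.* **23** 1474–1495.

ZUBKOV, A. M. and SEROV, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* **57** 539–544.
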